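# Limits of Consistent Validation for Spatio-temporal Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burt, Shen and Broderick (2025) showed that the risk of a spatial predictor can be estimated consistently whenever the validation sites become dense. They suggested stationarity in time as a way to treat forecasts. We determine how far their guarantee extends in this direction. It survives when temporal correlations decay, and otherwise it can fail for every estimator. For weakly mixing losses, a fill distance of the smallest possible order, together with a known Lipschitz constant, restores consistency. No weaker bound on the fill distance suffices, and knowledge of the constant cannot be dropped. For ergodic losses, we characterize the designs on which a consistent estimator exists, and we give one linear estimator that is strongly consistent on all of them. Finally, we construct a dense design on which consistent validation is possible, but only by estimators that sometimes report a lower risk when the observed losses increase.

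## 1 INTRODUCTION

Forecasts of the ocean and atmosphere are often checked against instruments that move. A ship or satellite records the error of a forecast at one place on one day. A user wants to know what error to expect over the coming years at a few fixed places, such as harbors. The timing of the visits then matters as well as their location. For instance, a satellite that always passes a harbor at the same phase of the tide mistakes the tide for a constant (Parke et al., 1987).

Burt et al. (2025) study validation without time. They propose a check on risk estimators: consistency along every sequence of validation sites that fills the domain. They prove that their spatial nearest neighbor estimator (SNN) passes the check, without knowing the Lipschitz constant of the average loss. They leave forecasts open and suggest a stationarity assumption to connect past and future performance.

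It is natural to hope that infill in space and stationarity in time suffice together, at least once periodic effects such as tides are excluded. Ergodic theory describes when particular averages along a subsequence converge (Blum and Hanson, 1960; Jones, 1971; Blum and Eisenberg, 1974). But the failure of averages does not show that validation is impossible. Indeed, we will exhibit a design where every average with nonnegative weights fails and validation is still possible. We therefore need lower bounds that cover all estimators.

We first formalize forecast risk (Section 2). We next find how much infill is needed as temporal dependence grows (Section 3). Our main result is a necessary and sufficient condition on the design for consistent validation, with an estimator that succeeds whenever the condition holds (Section 4). We then find the corresponding condition for monotone estimators, a class containing the holdout and all nearest neighbor averages, and show that it is strictly stronger (Section 5). Appendix A discusses further related work, and Appendix B contains the proofs.

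## 2 FORECAST TEST RISK

Let $\mathcal S=[0,1]^d$, and let $Q$ be uniform on distinct test sites $s_1,\dots,s_M\in\mathcal S$. A *design* is a deterministic sequence of times and sites $(t_n,S_n)\in\mathbb Z\times\mathcal S$, $n\ge1$. A *track* is a design with $t_n=n$. The fill distance is
$$\rho_N=\sup_{s\in\mathcal S}\min_{n\le N}|s-S_n|,$$
and a design is *infill* if $\rho_N\to0$.

We write $m_t(s)$ for the average loss of the forecast at time $t$ and site $s$, and $Z_n$ for the $n$th observed loss.

**Assumption 1 (Stationarity).** The random field $m$ takes values in $[0,1]$. Its law is invariant and ergodic under the shift $t\mapsto t+1$.

**Assumption 2 ($L$-Lipschitz).** For all $s,s'$, we have $\|m_0(s)-m_0(s')\|_{L^2}\le L|s-s'|$.

**Assumption 3 (Observed Losses).** Given $m$, the $Z_n\in[0,1]$ are independent with means $m_{t_n}(S_n)$.

A law satisfying these assumptions is a *model with constant $L$*. Let $R_t=\int m_t\,dQ$. The *test risk* is $R=\mathbb E R_0$. By Birkhoff's theorem, it is almost surely the long-run average of the future risks $R_t$.

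An estimator is a sequence of measurable functions $\hat R_N(Z_1,\dots,Z_N)$, which may depend on $Q$ and on the whole design. It is *consistent* for a model if $\hat R_N\to R$ in probability.

A model is *static* if $m$ is nonrandom. This is the setting of Burt et al. (2025). A model is *weakly mixing* if the shift has no nonconstant eigenfunction, which excludes periodic components. Writing $\gamma_s(t)=\operatorname{Cov}(m_0(s),m_t(s))$, weak mixing implies
$$\frac1N\sum_{|t|<N}|\gamma_s(t)|\to0. \tag{1}$$

All our counterexamples have binary losses. They arise from the classifier $h\equiv0$ under 0–1 loss, so access to the responses would not help the estimator.

## 3 INFILL IS NOT ENOUGH

Several counterexamples have a common form. Fix $L>0$ and a test site, say $s_1$. Choose $r\le1/4$ so that the open ball of radius $r$ about $s_1$ contains no other test site. The *local model driven by* a real stationary ergodic process $X$ has Bernoulli losses and
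$$m_t(s)=\tfrac12+b(s)\big(\Phi(X_t)-\tfrac12\big),\qquad b(s)=\min\{1,L(r-|s-s_1|)_+\}. \tag{2}$$
Here $\Phi$ is the standard normal distribution function. Every realization of $m_t$ is $L$-Lipschitz, and the risk is strictly increasing in $\mathbb E\Phi(X_0)$.

**Decaying Correlations.** We first locate the point at which infill stops being sufficient.

**Proposition 1 (Infill and Decay of Correlations).**

(a) On every infill track, SNN is consistent for every model in which $\gamma_s(t)\to0$ at each test site.

(b) Let $G$ be any centered stationary ergodic Gaussian sequence whose autocovariance does not tend to zero. There is an infill track on which no estimator is consistent for both of the local models driven by $G$ and by $G+1$.

See Appendix B.2 for a proof. In part (b), the track visits the test site only at times when $G$ remembers its initial value. That memory cannot be separated from a change in risk, even if the covariance is known.

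**Weak Mixing.** Faster infill forces more frequent visits. For every design, $\rho_N$ is at least of order $N^{-1/d}$. The next result shows that this extreme rate is the threshold.

**Theorem 2 (Sharp Fill-Distance Threshold).** Fix $L>0$.

(a) If a track has $\liminf_N N^{1/d}\rho_N<\infty$, some estimator is consistent for all weakly mixing models with constant $L$.

(b) For every sequence $a_N\to\infty$, there is an infill track with $\rho_N\le a_NN^{-1/d}$ for all large $N$ on which no estimator has this property.

(c) Suppose there is one test site. There is a track with $\rho_N=O(N^{-1/d})$ on which every estimator that is consistent for all static models, of all constants, is inconsistent for some weakly mixing model with constant $0$.

We prove Theorem 2 in Appendix B.3. Part (c) applies to every estimator that passes the check of Burt et al. (2025), including SNN. It also shows that the estimator in part (a) must depend on $L$. On the track in part (c), a fluctuation in time can resemble a fixed spatial pattern for arbitrarily long periods. An estimator willing to accept arbitrarily rough patterns is misled infinitely often.

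## 4 AN ESTIMATOR THAT IS CONSISTENT WHENEVER ANY IS

For general ergodic losses, even the optimal fill distance does not suffice. We now identify the property of the design that does. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a measure $\nu$ on $\mathbb T$ and a finitely supported sequence $p$, set
$$\hat\nu(t)=\int e^{it\theta}\,\nu(d\theta),\qquad \hat p(\theta)=\sum_tp_te^{it\theta}.$$

### 4.1 Our Bound and Estimator

Like Burt et al. (2025), we choose weights by minimizing an error bound. Our bound measures how well weighted observations imitate permanent stations at the test sites.

Let $\mathcal K$ be the set of real positive semidefinite kernels on $\mathbb Z\times\mathcal S$ that are invariant under a common shift of both times and satisfy
$$K(x,x)\le1,\qquad K(x,x)-2K(x,y)+K(y,y)\le|s-s'|^2$$
for all $x=(0,s)$ and $y=(0,s')$. For a finitely supported signed measure $\mu$, define
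$$\|\mu\|_*^2=\sup_{K\in\mathcal K}\iint K\,d\mu\,d\mu .$$
The definition and Herglotz's theorem give
$$\|\delta_{(t,s)}-\delta_{(t,s')}\|_*\le|s-s'|,\qquad \|p\otimes\delta_s\|_*\le\|\hat p\|_\infty. \tag{3}$$

Let $\mathcal V$ be the convex set of finitely supported probability vectors $v_1\ge v_2\ge\cdots$ on the positive integers. For real weights $w\in\mathbb R^N$ and $v\in\mathcal V$, put
$$\mu_{w,v}=\sum_nw_n\delta_{(t_n,S_n)}-v\otimes Q,\qquad B(w,v)=\|w\|_2+\|\mu_{w,v}\|_*+v_1 .$$
The function $B$ is convex and depends only on the design and $Q$. Its terms control observation noise, mismatch with a permanent station, and the shortness of that station's record.

**Proposition 3 (Bound on Estimation Error).** In every model with constant $L$,
$$\Big\|\sum_nw_nZ_n-\sum_tv_tR_t\Big\|_{L^2}\le\max(1,L)\,B(w,v).$$
Moreover, along any sequence in $\mathcal V$ with $v_1\to0$, we have $\sum_tv_tR_t\to R$ almost surely and in $L^2$.

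Let $B_N$ be the infimum of $B$ over $\mathbb R^N\times\mathcal V$. Let $N_j$ be the first $N\ge j$, if any, with $B_N<2^{-j}$. Choose $(w^j,v^j)\in\mathbb R^{N_j}\times\mathcal V$ with $B(w^j,v^j)<2^{-j}$. Our estimator is
$$\hat R_N^\star=\sum_nw^j_nZ_n\quad\text{for the largest $j$ with }N_j\le N,$$
and $0$ if there is no such $j$. It uses neither $L$ nor the future of the design. Its weights may be negative.

### 4.2 Our Estimator is Universal

The obstruction to validation is a pattern that changes the risk while almost vanishing on the design.

**Definition (Wave, Alias).** A *wave* is a function
$$u(t,s)=\operatorname{Re}\int_{\mathbb T}e^{it\theta}\psi_s(\theta)\,\sigma(d\theta),$$
where $\sigma$ is a probability measure and $s\mapsto\psi_s\in L^2(\sigma;\mathbb C)$ is Lipschitz. Its time average is $\bar u(s)=\operatorname{Re}(\sigma\{0\}\psi_s(0))$. A wave is an *alias* for the design and $Q$ if
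$$\sum_nu(t_n,S_n)^2<\infty\qquad\text{and}\qquad\int\bar u\,dQ\ne0 .$$

**Theorem 4 (Characterization of Consistent Validation).** For any design, any $Q$ as above and any $L>0$, the following are equivalent.

1. Some estimator is consistent for all models with constant $L$.
2. There is no alias.
3. $B_N\to0$.
4. $\hat R_N^\star\to R$ almost surely and in $L^2$ for every model, whatever its constant.

We prove Proposition 3 and Theorem 4 in Appendix B.4. For ergodic losses, then, neither nonlinearity nor knowledge of $L$ enlarges the set of usable designs. Requiring almost sure convergence does not shrink it.

For example, the track $S_n=n\alpha\bmod1$ has optimal fill distance for suitable $\alpha\in\mathbb R^d$. Yet it has the alias $1-\cos 2\pi(s^{(1)}-t\alpha_1)$, where $s^{(1)}$ is the first coordinate of $s$. No estimator is consistent for all models on this track.

The main step in the proof turns an arbitrary alias into a lower bound. A Gaussian field can conceal the continuous part of its spectrum. But Gaussian fields with spectral atoms are not ergodic, and their ergodic components need not have a common Lipschitz constant. We conceal the atoms using a rotation with bounded random amplitudes.

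The theorem also settles the case of one intermittently observed station.

**Corollary 5 (One Station).** Let $A\subset\mathbb Z$ be infinite. Some estimator based on the values at times in $A$ is consistent for the mean of every $[0,1]$-valued stationary ergodic process if and only if every complex measure $\nu$ with $\hat\nu|_A=0$ has $\nu\{0\}=0$.

## 5 MONOTONE ESTIMATORS ARE NOT ENOUGH

An estimator is *monotone* if each $\hat R_N$ is nondecreasing in every observed loss. The holdout, SNN, importance weighting, weighted medians and trimmed means are all monotone.

Call $A\subset\mathbb Z$ *averaging* if it supports finitely supported probability vectors $p^j$ with $\hat p^j(\theta)\to0$ for every $\theta\ne0$. Let $A(s,r)=\{t_n:|S_n-s|<r\}$ be the set of times at which the design comes within $r$ of $s$.

**Theorem 6 (Characterization for Monotone Estimators).** Fix a design and $L>0$. Some monotone estimator is consistent for all models with constant $L$ if and only if $A(s,r)$ is averaging for every test site $s$ and every $r>0$.

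The condition holds, for instance, for a dense network of stations that each report at every time after opening. One might expect it to be equivalent to the absence of aliases. Our last result shows that it is strictly stronger.

**Theorem 7 (Consistency Can Require Non-monotonicity).** There is an infill track with both of the following properties.

(a) For every $Q$, the estimator $\hat R^\star_N$ is strongly consistent for every model.

(b) For every $Q\ne\delta_0$ and every $L>0$, no monotone estimator is consistent for all models with constant $L$.

We prove these theorems in Appendices B.5 and B.6. The track leaves the origin only when many oscillations are mostly in phase. Nonnegative weights inherit this alignment. But the degree of alignment varies, and suitable averages depend analytically on it. Signed weights can therefore extrapolate to no alignment.

## 6 DISCUSSION

Under stationarity, the validity of a validation scheme depends on when each region is visited. Theorems 2, 4 and 6 give the resulting limits on fill distance, on general estimators and on monotone estimators.

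**Pathwise Smoothness.** The counterexamples for Proposition 1 and Theorems 2, 6 and 7 have $L$-Lipschitz realizations. The general lower bound in Theorem 4 uses the mean-square form of Assumption 2. We do not know whether its criterion changes under a pathwise assumption.

**Rates and Computation.** Our results concern consistency. Ergodicity alone gives no rate, even at a permanent station. We have not studied efficient minimization of $B$ or the empirical performance of $\hat R^\star_N$.

## A EXTENDED RELATED WORK

**Spatial Validation.** Burt, Berlinghieri and Broderick (2025) extend infill consistency to regression coefficients, again with independent responses. Shirota (2026) shows that risk rankings can be unidentified when site selection depends on the latent field. Our designs are deterministic, so our lower bounds have a different source.

**Ergodic Averages along Subsequences.** Blum and Hanson (1960) characterize mixing by convergence of averages along all subsequences, and Proposition 1(a) adapts their argument. Jones (1971) treats weak mixing and sequences of positive density, which underlies the variance bound for Theorem 2(a). The Fourier condition defining an averaging set is that of Blum and Eisenberg (1974). The new part of Theorem 6 is its necessity for every monotone estimator. Theorem 2(c) uses a category argument in the tradition of Halmos (1944).

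**Lower Bounds for Arbitrary Estimators.** For a Gaussian process with known covariance, the link between linear estimation of the mean and singularity of shifted laws goes back to Grenander (1950). Shepp (1965) treats square-summable shifts of independent variables. We use both ideas. We are not aware of an earlier characterization over all ergodic laws, even in the setting of Corollary 5. The duality there is related to that for van der Corput sets (Kamae and Mendès France, 1978). The aim of succeeding whenever any method can comes from Hanneke (2021).

**Signed Weights.** Katznelson (1973) showed that a set on which the Fourier transform of a continuous probability measure stays large can be Bohr dense. Griesmer (2019) showed that all its translates can be sets of recurrence. Theorem 7 uses a set of this kind and shows that it can support signed weights that recover every ergodic mean. Matolcsi and Ruzsa (2014, Theorem 1.6(b)), using work of Samorodnitsky, prove a related separation between signed and sign-constrained exponential sums on $\mathbb Z_2^n$.

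## B PROOFS OF CLAIMS

### B.1 Preliminary Results

We first record the standard facts that we use.

**Gaussian fields.** Let $\sigma$ be a finite atomless measure on $\mathbb T$. Let $W$ be an isonormal Gaussian process on $L^2(\sigma;\mathbb C)$, viewed as a real Hilbert space. For a family $\psi_s$ in this space, set
$$G_t(s)=W(e^{it\,\cdot}\psi_s),\qquad c(t,s)=\operatorname{Re}\int e^{it\theta}\psi_s\,d\sigma. \tag{4}$$
The field $G$ is stationary and weakly mixing (Kerr and Li, 2016, Ch. 2). By the Cameron–Martin theorem (Janson, 1997, Ch. 14), $G$ and $G+\lambda c$ have equivalent laws for every real $\lambda$. Their total variation distance is at most $|\lambda|\sigma(\mathbb T)^{1/2}$.

For an atomless complex measure $\nu$, taking $\sigma=|\nu|$ and $\psi=d\nu/d|\nu|$ gives the *Gaussian sequence of $\nu$*, for which $c=\operatorname{Re}\hat\nu$. Throughout, $\xi_n$ are independent standard normals. Their joint law is equivalent to its shift by any $y\in\ell^2$, and the distance is at most $\|y\|_2$. Convergence in probability is preserved under an equivalent change of law.

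**Rotations.** For countable $\Theta\subset\mathbb T$, let $\Gamma$ be the closure of $\{(e^{it\theta})_{\theta\in\Theta}:t\in\mathbb Z\}$, and let $\omega$ have Haar law on $\Gamma$. Multiplication by $(e^{i\theta})_\theta$ is ergodic, and so is its product with any weakly mixing system. The coordinates $\omega_\theta$ are distinct characters. They are therefore orthonormal, with $\mathbb E\omega_\theta=\mathbf 1\{\theta=0\}$.

**Local models.** In (2), we generate $Z_n$ as $\mathbf 1\{X_{t_n}+\xi_n>0\}$ with probability $b(S_n)$, and as an independent fair coin otherwise. With the auxiliary randomness fixed, the data are a nondecreasing function of the variables $X_{t_n}+\xi_n$ for which $|S_n-s_1|<r$.

**Counting sites.** If $2\rho_N\le r\le1$, then for every $s\in\mathcal S$,
$$\#\{n\le N:|S_n-s|\le r\}\ge\big(r/(4\rho_N)\big)^d. \tag{5}$$
Indeed, the balls of radius $\rho_N$ about these sites cover an orthant of the ball of radius $r/2$ about $s$.

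### B.2 Proof of Proposition 1

**Part (a).** Let $w^k$ be the $k$-nearest neighbor weights. Let $r_k$ be the largest distance from a test site to its $k$th nearest validation site. SNN minimizes $r_k+\beta_N\|w^k\|_2$ over powers of two, where $\beta_N\asymp\sqrt{\log(1/\rho_N)}$.

Apply (5) with $r=\sqrt{\rho_N}$. Some power of two $k\asymp\rho_N^{-d/2}$ has $r_k\le\sqrt{\rho_N}$. Since $\|w^k\|_2\le k^{-1/2}$, the minimized objective tends to zero. The selected $k$ therefore has $r_k\to0$ and $\|w^k\|_2\to0$.

Let $A$ be the selected neighbor set of a test site $s$. We have $\|w^k\|_2\ge M^{-1}|A|^{-1/2}$, so $|A|\to\infty$. For any $T$, the average loss over $A$ differs from $\mathbb Em_0(s)$ in $L^2$ by at most
$$|A|^{-1/2}+Lr_k+\Big(\frac{2T+1}{|A|}+\sup_{|t|>T}|\gamma_s(t)|\Big)^{1/2}.$$
Let $N\to\infty$ and then $T\to\infty$.

**Part (b).** Let $\gamma$ be the autocovariance of $G$. Choose $\kappa\ne0$ and an infinite $A\subset\mathbb N$ with $\sum_{n\in A}(\gamma(n)-\kappa)^2<\infty$. At times in $A$, the track follows a dense sequence. At other times it stays outside the ball in (2).

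The spectral measure of $G$ is atomless by ergodicity, so shifting $G$ by $\gamma/\kappa$ gives an equivalent law. So does shifting $\xi$ by $(1-\gamma/\kappa)\mathbf 1_A\in\ell^2$. Together these shifts add $1$ to $G_n+\xi_n$ for all $n\in A$. The two models thus have equivalent data laws and different risks. ∎

### B.3 Proof of Theorem 2

**Part (a).** Restrict $N$ to a subsequence on which $N^{1/d}\rho_N$ is bounded. Between its elements, we retain the previous estimate. It suffices to estimate $\mathbb Em_0(s)$ at one test site $s$.

For $j\ge0$, let $Y_j$ be the average of those $Z_n$, $n\le N$, with $|S_n-s|\le2^{-j}$, or $0$ if there are none. Fix $j$. For large $N$, (5) shows that this average has at least $c_jN$ terms, for some $c_j>0$. Also
$$|\mathbb EY_j-\mathbb Em_0(s)|\le L2^{-j}.$$

We claim that $\operatorname{Var}Y_j\to0$. The contribution of observation noise vanishes. In the average of $m_n(S_n)$, move each $S_n$ to its nearest point in a finite $\epsilon$-net of $\mathcal S$. This costs at most $L\epsilon$ in $L^2$. The sum of the terms assigned to a net point $x$ has variance at most $N\sum_{|t|<N}|\gamma_x(t)|$, which is $o(N^2)$ by (1). Since $\epsilon$ is arbitrary, the claim follows.

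Writing $[y]_a$ for $y$ clipped to $[-a,a]$, use the estimate
$$Y_0+\sum_{j\ge0}[Y_{j+1}-Y_j]_{2L2^{-j}}.$$
For fixed $j$ and large $N$, we have $|\mathbb EY_{j+1}-\mathbb EY_j|\le\frac32L2^{-j}$. So for each fixed $J$, with probability tending to one, no term with $j<J$ is clipped. The estimate is then within $4L2^{-J}$ of $Y_J$. Letting $J\to\infty$ proves consistency.

**Part (b).** Take integers $q_1\ge2$ and $q_{j+1}\ge3q_j$. Define
$$A=\{n\ge1:\operatorname{dist}(n/q_j,\mathbb Z)\le2^{-j-3}\text{ for all }j\ge1\}.$$
Let $J_N$ be the largest $j$ with $q_j<2^{j+3}N$, or $0$ if there is none. Put $P_N=\prod_{j\le J_N}2^{j+3}$. For $n\le N$, the constraints with $j>J_N$ hold automatically.

Divide $(\mathbb R/\mathbb Z)^{J_N}$ into $P_N$ boxes with sides $2^{-j-3}$. Some box contains $(n/q_j)_{j\le J_N}$ for at least $N/P_N$ values of $n\in\{0,\dots,N\}$. Subtracting the smallest of these values gives
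$$|A\cap[1,N]|\ge N/P_N-1.$$
Let the $q_j$ grow so quickly that $P_N=o(\min\{N,a_N^d\})$. At times in $A$, the track runs through the dyadic grids of $\mathcal S$, from coarse to fine. At other times it stays outside the ball in (2). Then $\rho_N=O((P_N/N)^{1/d})$, which gives infill and the required bound.

Let $\Xi=\sum_j\varepsilon_j/q_j$ with independent fair $\varepsilon_j\in\{0,1\}$. Distinct digit sequences give distinct sums, so $\Xi$ has no atoms. For $n\in A$, we have $\operatorname{dist}(n\Xi,\mathbb Z)\le1/8$.

Choose a smooth mean-zero function $\varphi(x)=\sum_{k\ne0}\varphi_ke^{2\pi ikx}$ equal to $1$ on $[-1/8,1/8]$. The measure
$$\nu=\sum_{k\ne0}\varphi_k\operatorname{Law}(2\pi k\Xi\bmod2\pi)$$
is finite and atomless, and $\hat\nu(n)=\mathbb E\varphi(n\Xi)=1$ on $A$. Let $G$ be its Gaussian sequence. The local models driven by $G$ and $G+1$ are weakly mixing, with equivalent data laws and different risks.

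**Part (c).** Let $\alpha_l=2^{l/(d+1)}$ for $1\le l\le d$, and $S_n=n\alpha\bmod1$. The numbers $1,\alpha_1,\dots,\alpha_d$ form a basis of a real number field. Hence $\alpha$ is badly approximable, and the transference theorem gives $\rho_N=O(N^{-1/d})$ (Cassels, 1957, Ch. V).

For a probability measure $\sigma$ on $\mathbb T$, let $G$ be centered Gaussian with autocovariance $\operatorname{Re}\hat\sigma$. Let $\mathbb P_\sigma$ be the law of the data $Z_n=\mathbf 1\{G_n+\xi_n>0\}$. If $\sigma$ is atomless, these data come from the weakly mixing model $m_t(s)=\Phi(G_t)$, which has constant $0$ and risk $1/2$.

Suppose instead that $\sigma$ has finite support in the dense set $\{2\pi k\alpha_1:k\in\mathbb Z\}$. Then $G_n=F(S_n)$ for a random trigonometric polynomial $F$ in the first coordinate, and $F(s_1)$ is standard normal. Given $F$, the data come from the static Lipschitz model $\Phi\circ F$. An estimator consistent for all static models therefore converges in probability to the uniform variable $\Phi(F(s_1))$. Thus
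$$\pi_N(\sigma):=\mathbb P_\sigma(|\hat R_N-\tfrac12|>\tfrac14)\to\tfrac12 .$$

Each $\pi_N$ is weakly continuous in $\sigma$, because $(G_n+\xi_n)_{n\le N}$ is a nondegenerate Gaussian vector whose covariance is continuous in $\sigma$. So for every $J$, the set $\bigcup_{N\ge J}\{\pi_N>1/3\}$ is open and dense among probability measures on $\mathbb T$. The atomless measures form a dense $G_\delta$. By Baire's theorem, some atomless $\sigma$ has $\pi_N(\sigma)>1/3$ infinitely often. ∎

### B.4 Proofs for Section 4

**Proof of Proposition 3.** The noise term $\sum_nw_n(Z_n-m_{t_n}(S_n))$ has $L^2$ norm at most $\|w\|_2$. The remaining term is $\int m\,d\mu_{w,v}$, and the second-moment kernel of $m/\max(1,L)$ belongs to $\mathcal K$. This proves the bound.

For the second claim, $\sum_tv_tR_t$ is a convex combination of the averages $T^{-1}\sum_{t=1}^TR_t$, with coefficients $T(v_T-v_{T+1})\le Tv_1$. Birkhoff's theorem and bounded convergence finish the proof. ∎

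**Proof of Theorem 4.** The implication (4)⇒(1) is immediate. For (3)⇒(4), the bounds in Proposition 3 for $(w^j,v^j)$ are summable in $j$, so the corresponding errors tend to zero almost surely and in $L^2$. Also $v_1^j\to0$.

*(2)⇒(3).* We first treat one kernel $K\in\mathcal K$. It has a representation
$$K((t,s),(t',s'))=\langle U^t\phi(s),U^{t'}\phi(s')\rangle,$$
where $U$ is orthogonal on a real Hilbert space $H$ and $\phi$ is $1$-Lipschitz. Let $\Pi$ be the projection onto the $U$-invariant vectors, and let $\phi_Q=\int\phi\,dQ$.

We claim that $(\Pi\phi_Q,0)$ lies in the closed span of the vectors $(U^{t_n}\phi(S_n),\delta_n)$ in $H\oplus\ell^2$. Suppose $(g,y)$ is orthogonal to all these vectors, and put $u(t,s)=\langle U^t\phi(s),g\rangle$. This is a wave: complexify $H$, project $\phi(s)$ onto the cyclic subspace of $g$, and apply the spectral theorem. Also $u(t_n,S_n)=-y_n$ is square summable. Since there is no alias,
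$$\langle\Pi\phi_Q,g\rangle=\int\bar u\,dQ=0,$$
which proves the claim.

For $v$ uniform on $\{1,\dots,T\}$, the mean ergodic theorem gives $\sum_tv_tU^t\phi_Q\to\Pi\phi_Q$ as $T\to\infty$. Together with the claim, this shows that
$$F(K;w,v)=\|w\|_2^2+\iint K\,d\mu_{w,v}\,d\mu_{w,v}+v_1^2$$
has infimum zero over finitely supported $w$ and $v\in\mathcal V$.

The set $\mathcal K$ is convex and compact under pointwise convergence. The function $F$ is affine and continuous in $K$, and convex in $(w,v)$. Fan's (1953) minimax theorem gives
$$\inf_{w,v}\max_KF=\max_K\inf_{w,v}F=0 .$$
Since $B^2\le3\max_KF$ and $B_N$ is nonincreasing, $B_N\to0$.

*(1)⇒(2).* Suppose that $u$ is an alias and that $\hat R_N$ is consistent for all models with constant $L$. Relabel the test sites so that $\bar u(s_1)\ne0$. Multiplying $\psi_s$ by a suitable real Lipschitz function of $s$, we may assume that:

- $\bar u(s_1)>0$, and $\psi_s=0$ at the other test sites;
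- $\|\psi_s\|\le1$, and $s\mapsto\psi_s$ is $1$-Lipschitz.

The sequence $y_n=u(t_n,S_n)$ remains square summable.

**Step 1: a family of ergodic models.** Let $\Theta$ be the set of atoms of $\sigma$, and put $g_\theta=\sigma\{\theta\}^{1/2}$. Then $\sum_\theta g_\theta^2\le1$. Construct $G$ and $c$ by (4) from the atomless part of $\sigma$. Take an independent Haar element $\omega\in\Gamma$. For bounded $z\in\mathbb C^\Theta$, define
$$V^z_t(s)=\operatorname{Re}\sum_{\theta\in\Theta}z_\theta\omega_\theta g_\theta e^{it\theta}\psi_s(\theta),\qquad m^z=\Phi\big(\eta(V^z+G)\big),$$
where $\eta>0$ is chosen below.

By orthonormality, the series converges in $L^2$. Its $L^2$ norm and its Lipschitz constant in $s$ are both at most $\|z\|_\infty$. So if $\|z\|_\infty\le1$, then $m^z$ is ergodic and satisfies Assumption 2 with constant $\eta$. Write $R(z)=\int\mathbb Em_0^z\,dQ$. Haar invariance gives $R(z\omega')=R(z)$ for $\omega'\in\Gamma$.

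**Step 2: moving along $g$ raises the risk.** We have $\mathbb EV^g_0(s_1)=\bar u(s_1)$. Let $\|z\|_\infty\le1$ and $0\le x\le1$, and evaluate all fields at $(0,s_1)$. Using $|\Phi''|\le1/4$, $\|V^{z+xg}+G\|_{L^2}\le3$ and $\|V^g\|_{L^2}\le1$, we obtain
$$\frac d{dx}R(z+xg)=\frac\eta M\,\mathbb E\big[\Phi'(\eta(V^{z+xg}+G))\,V^g\big]\ge\frac\eta M\big(\Phi'(0)\bar u(s_1)-\eta\big)=:\kappa .$$
Fix $\eta\le L$ small enough that $\kappa>0$. Then
$$R(z+\lambda g)\ge R(z)+\kappa\lambda\qquad(0<\lambda\le1). \tag{6}$$

**Step 3: random amplitudes.** Draw the $z_\theta$ independently, and independently of everything else, from the density $f(x)=\frac3\pi(1-|x|^2)_+^2$ on $\mathbb C$. By rotation invariance, $\zeta=z\omega$ has the same law as $z$. Also $R(\zeta)=R(z)$. Put $X=(\zeta,G,\xi)$ and
$$Z_n(X)=\mathbf 1\Big\{\eta\operatorname{Re}\sum_\theta\zeta_\theta g_\theta e^{it_n\theta}\psi_{S_n}(\theta)+\eta G_{t_n}(S_n)+\xi_n>0\Big\}.$$
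In a fixed enumeration of $\Theta$, the series converges almost surely, since its terms are independent and centered with summable variances. For almost every $z$, the data given $z$ therefore come from the model $m^z$. Consistency and dominated convergence give
$$\Delta_N(X):=\hat R_N(Z(X))-R(\zeta)\to0\quad\text{in probability}.$$

**Step 4: an invisible shift.** Let $X'=(\zeta+\lambda g,\ G+\lambda c,\ \xi-\eta\lambda y)$. The expression inside the $n$th indicator changes by $\eta\lambda(u(t_n,S_n)-y_n)=0$. Hence $Z(X')=Z(X)$, and (6) gives
$$\Delta_N(X')\le\Delta_N(X)-\kappa\lambda.$$
The probability of $\{\Delta_N<-\kappa\lambda/2\}$ thus tends to $0$ under the law of $X$ and to $1$ under that of $X'$. These laws must be at total variation distance $1$.

However, $\sqrt f$ is Lipschitz with compact support, so $\|\sqrt{f(\cdot-x)}-\sqrt f\|_2^2\le C|x|^2$. Squared Hellinger distance is subadditive over products. The laws of $\zeta$ and $\zeta+\lambda g$ are therefore at total variation distance $O(\lambda)$. The same holds for the two Gaussian shifts. The three components of $X$ are independent, so the laws of $X$ and $X'$ are at distance $O(\lambda)$. For small $\lambda$ this is a contradiction. ∎

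**Proof of Corollary 5.** Let $t_n$ enumerate $A$, and take $S_n=s_1$ and $Q=\delta_{s_1}$.

Suppose $\hat\nu|_A=0$ and $\nu\{0\}\ne0$. Scaling so that $\nu\{0\}=1$ makes $\operatorname{Re}\hat\nu$ an alias. Given $z$, the data in the preceding proof are restrictions to $A$ of stationary ergodic binary processes, as one sees by indexing the noise by $\mathbb Z$. So no estimator is consistent.

Conversely, suppose $u$ is an alias. Then $u(\cdot,s_1)=\hat\nu$ for a complex measure with $\nu\{0\}\ne0$. Subtract the absolutely continuous measure whose Fourier transform is $u(\cdot,s_1)\mathbf 1_A\in\ell^2$. The result has vanishing transform on $A$ and the same atom at $0$. If no such measure exists, there is thus no alias, and Theorem 4 applies with $m_t$ equal to the process and $Z_n=m_{t_n}$. ∎

### B.5 Proof of Theorem 6

**Lemma 8.** A set $A$ is averaging if and only if, for every $\epsilon>0$, there are a finitely supported probability vector $p$ on $A$ and $v\in\mathcal V$ with $v_1\le\epsilon$ and $\|\hat p-\hat v\|_\infty\le\epsilon$.

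*Proof.* Summation by parts gives $|1-e^{i\theta}||\hat v(\theta)|\le2v_1$, which proves sufficiency. For necessity, let $v^j$ be uniform on $\{1,\dots,j\}$, for $j\ge1/\epsilon$. The functions $\hat p^j-\hat v^j$ tend to zero pointwise and boundedly, hence weakly in $C(\mathbb T)$. By Mazur's lemma, a convex combination has norm at most $\epsilon$. ∎

**Sufficiency.** Fix a test site $s$ and apply Lemma 8 to $A(s,\epsilon)$. For each $t$ in the support of $p$, give weight $p_t$ to one observation made at time $t$ within $\epsilon$ of $s$. Parseval's identity gives $\|p\|_2\le\|v\|_2+\epsilon\le\sqrt\epsilon+\epsilon$. By (3), the bound $B$ for the test measure $\delta_s$ is at most $\sqrt\epsilon+4\epsilon$. Let $\epsilon\to0$ slowly enough that the required observations are available, and average over test sites. This estimator is monotone, and it is consistent by Proposition 3.

**Necessity.** Suppose $A=A(s_1,r)$ is not averaging. This persists when $r$ decreases, so we may use $r$ in (2). If $A$ is empty, all local models have the same data law and we are done.

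Otherwise, Lemma 8 and the Hahn–Banach theorem give $\epsilon>0$ and a complex measure $\nu$ such that
$$\operatorname{Re}\hat\nu(t)\ge\epsilon+\sum_{t'}v_{t'}\operatorname{Re}\hat\nu(t')$$
for all $t\in A$ and all $v\in\mathcal V$ with $v_1\le\epsilon$. Taking $v$ uniform on longer and longer intervals gives $\operatorname{Re}\hat\nu\ge\epsilon+\operatorname{Re}\nu\{0\}$ on $A$.

Remove the atom at $0$. Then remove all but finitely many other atoms, losing total mass at most $\epsilon/2$. With $\kappa=\epsilon/4$, we obtain
$$a(t)+c(t)\ge2\kappa\quad(t\in A),\qquad a(t)=\operatorname{Re}\sum_{\theta\in\Theta}\nu\{\theta\}e^{it\theta}.$$
Here $\Theta$ is finite, $0\notin\Theta$, and $c$ is the real part of the transform of the atomless part of $\nu$.

Let $G$ be the Gaussian sequence of that atomless part. Independently, let $V_t=\operatorname{Re}\sum_{\theta\in\Theta}\omega_\theta\nu\{\theta\}e^{it\theta}$. Then $\mathbb EV_0=0$. The event $E=\{\sup_t|V_t-a(t)|\le\kappa\}$ contains a neighborhood of the identity in $\Gamma$, so it has positive probability.

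Consider the local models driven by $X=G+\lambda V$ and $X'=G+\lambda\kappa$. Since
$$\mathbb E\Phi(X'_0)-\mathbb E\Phi(X_0)=\lambda\kappa\,\mathbb E\Phi'(G_0)+O(\lambda^2),$$
their risks satisfy $R<R'$ for small $\lambda>0$.

The data generated from $X+\lambda c$ and from $X$ have equivalent laws. A consistent estimator therefore tends to $R$ on data generated from $X+\lambda c$, and to $R'$ on data generated from $X'$. But on $E$, we have $X+\lambda c\ge X'$ throughout $A$. With common auxiliary randomness, the first data sequence then dominates the second. Monotonicity forces $R\ge R'$, a contradiction. ∎

### B.6 Proof of Theorem 7

We first construct the signed weights on a torus. Let
$$\Omega_D=\Big\{x\in\mathbb T^D:\frac1D\sum_{l=1}^D\cos x_l\ge0.6\Big\}.$$

**Lemma 9 (Extrapolation).** For every $\epsilon>0$ and all sufficiently large $D$, there is a smooth real function $f(x)=\sum_{k\in\mathbb Z^D}f_ke^{ik\cdot x}$ that vanishes outside $\Omega_D$ and satisfies $|f_k-\mathbf 1\{k=0\}|\le\epsilon$ for all $k$.

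*Proof.* The sequences $(\tau^n)_{n\ge0}$ with $\tau\in[0.8,1)$ span a dense subspace of $c_0$. Indeed, an element of $\ell^1$ annihilating them defines a power series that vanishes on an interval, and so is zero. Choose finitely many real $a_j$ and $\tau_j\in[0.8,1)$ with
$$\Big|\sum_ja_j\tau_j^n-\mathbf 1\{n=0\}\Big|\le\epsilon/2\qquad\text{for all }n\ge0.$$
These choices do not depend on $D$.

The product Poisson kernel $P_\tau(x)=\sum_k\tau^{|k|_1}e^{ik\cdot x}$ is a probability density for Haar measure on $\mathbb T^D$. Under it, the $\cos x_l$ are independent with mean $\tau$. Take a smooth $\chi:\mathbb T^D\to[0,1]$ that vanishes outside $\Omega_D$ and equals $1$ where $D^{-1}\sum_l\cos x_l\ge0.7$. Chebyshev's inequality gives $\int(1-\chi)P_{\tau_j}\le100/D$.

Set $f=\chi\sum_ja_jP_{\tau_j}$. The cutoff changes each Fourier coefficient by at most $100\sum_j|a_j|/D$, which is below $\epsilon/2$ for large $D$. ∎

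Call $\vartheta\in\mathbb T^D$ *independent* if $k\cdot\vartheta\ne0$ in $\mathbb T$ for every nonzero $k\in\mathbb Z^D$. Almost every $\vartheta$ is independent.

**Lemma 10 (Transfer to the Integers).** Take $f$ from Lemma 9 and an independent $\vartheta$. Let $p$ be uniform on any sufficiently long interval of integers, and set $w_n=f(n\vartheta)p_n$. Then $\|w\|_2\le\epsilon$ and $\|\hat w-\hat p\|_\infty\le3\epsilon$.

*Proof.* If the interval has $T$ elements, then $\|w\|_2\le\|f\|_\infty T^{-1/2}$. Also
$$\hat w(\theta)-\hat p(\theta)=\sum_k\big(f_k-\mathbf 1\{k=0\}\big)\,\hat p(\theta+k\cdot\vartheta).$$
The coefficients are absolutely summable, so the terms outside some finite set of indices contribute at most $\epsilon$. The finitely many remaining points $k\cdot\vartheta$ are distinct. For each $\theta$, all but at most one of the corresponding points $\theta+k\cdot\vartheta$ therefore lie at least a fixed positive distance from $0$, where $|\hat p|=O(1/T)$. The exceptional term is at most $\epsilon$. ∎

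**The visit times.** Start with $D_0=1$ and a closed arc of $\mathbb T$ that avoids $0$. At stage $j\ge1$, we have $D_{j-1}$ disjoint closed arcs. Put $\epsilon_j=2^{-j-2}$ and proceed as follows.

1. Choose a multiple $D_j$ of $D_{j-1}$ large enough for Lemma 9 with $\epsilon=\epsilon_j$.
2. Choose an independent $\vartheta\in\mathbb T^{D_j}$ with $D_j/D_{j-1}$ coordinates in the interior of each arc.
3. Choose an interval $I_j\subset\mathbb N$ to the right of all earlier intervals, with $|I_j|\ge j$ and long enough for Lemma 10. Let $p^j$ and $w^j$ be the resulting weights, and let $A_j$ be the support of $w^j$. This set is nonempty because $3\epsilon_j<1$.
4. Surround the coordinates of $\vartheta$ by disjoint closed arcs inside the previous arcs. Make them so short that $\cos n\theta$ varies by at most $0.1$ on each, for every $n\in I_j$.

Let $\sigma_0$ be a weak limit point of the empirical measures of these coordinates. It gives mass $1/D_j$ to each arc of stage $j$, and $\sigma_0\{0\}=0$. If $n\in A_j$, then $n\vartheta\in\Omega_{D_j}$ for the stage-$j$ vector $\vartheta$. Hence
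$$\operatorname{Re}\hat\sigma_0(n)\ge1/2\qquad\text{for all }n\in A:=\bigcup_jA_j. \tag{7}$$

**The track.** Let $(x_j)$ be dense in $\mathcal S$. Set $S_n=x_j$ for $n\in A_j$, and $S_n=0$ for $n\notin A$. This track is infill.

**Monotone estimators fail.** By (7), every finitely supported probability vector $p$ on $A$ has $\operatorname{Re}\int\hat p\,d\sigma_0\ge1/2$. Dominated convergence shows that $A$ is not averaging. For a test site $s\ne0$, we have $A(s,|s|)\subset A$. Theorem 6 gives part (b).

**There is no alias.** Let $u$ be a wave with $y_n=u(n,S_n)$ square summable, and let $C=\sup_s\|\psi_s\|$. Since $S_n=x_j$ on the support of $w^j$,
$$\Big|\sum_np^j_nu(n,x_j)\Big|\le\Big|\sum_nw_n^jy_n\Big|+C\|\hat w^j-\hat p^j\|_\infty\le\epsilon_j(\|y\|_2+3C)\to0 .$$
Fix $s\in\mathcal S$ and pass to a subsequence with $x_j\to s$. The wave is Lipschitz in space, uniformly in time. Since $|I_j|\to\infty$, we also have $\hat p^j\to\mathbf 1_{\{0\}}$ pointwise and boundedly. The sum on the left therefore tends to $\bar u(s)$. Thus $\bar u\equiv0$, and there is no alias for any $Q$. Theorem 4 gives part (a). ∎
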